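# Sharp Thresholds for Excluding the Surrogate Paradox When the Marker Is a Proxy for a Hidden Discrete Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Liu, Geng and Luo gave optimal criteria to exclude the surrogate paradox for a binary surrogate on the causal pathway, and left the unmediated case open. We determine how far such criteria extend when the outcome is binary and the observed marker, with finitely many values, is only a proxy. We assume that all treatments act through a hidden mediator with at most $k$ levels, under arbitrary confounding. Suppose the data are the distribution of marker and outcome in earlier trial arms, and that of the marker under the new treatment. With fewer than $k$ such arms no criterion can succeed, and with exactly $k$ we give the optimal criterion in closed form. Our main results are lower bounds for any number of arms. The paradox cannot be excluded if the total variation distances of all treatments from control sum to less than $k(k-1)/(k+1)$. Nor can it be excluded if every probability changes by a factor below an explicit constant, about $1.481$ for $k=2$. Both constants are best possible over all finite markers and control success rates. For a binary mediator with a known effect on the outcome, we also give the optimal criterion that uses outcome data from the control arm only.

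**Key Words:** Coupling; Hidden mediator; Optimality; Relative risk; Surrogate paradox.

## 1 Introduction

Trials often record a marker in place of an outcome that takes years to observe. This can mislead, because a treatment may improve the marker and still harm patients. Chen, Geng and Jia [2] showed that this surrogate paradox can occur under the criteria of Prentice [14], Frangakis and Rubin [5] and Lauritzen [12]. Sufficient conditions to avoid it were given in [2, 11, 19], and for several surrogates in [13].

Yin, Liu, Geng and Luo [20] asked for criteria that use everything the data can say. For a binary surrogate that mediates all or part of the treatment effect, they showed that its effect on the outcome must pass a threshold. VanderWeele [17] had pointed out that a marker may be useful without having any effect on the outcome. The extension of optimal criteria to such markers is the last problem posed in [20].

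Without some link between marker and outcome, the problem has no positive answer. We use the weak link of a common mediator, as for the proxy surrogates of Joffe and Greene [10]. A strong surrogate with at most $k$ levels exists but is not observed, and the marker depends on it in an arbitrary, patient-specific way.

Earlier trials have been used to evaluate surrogates through homogeneity of principal strata across trials [9], through instrumental variable equations [1], and through models for the variation between studies [8]. Song et al. [15] characterize the categorical instrumental variable model, in which the intermediate variable is observed. We know of no earlier optimal criterion or sharp threshold for the hidden mediator model considered here.

We first derive two optimal criteria. One uses the known effect of a binary mediator. The other replaces that effect with $k$ trial arms in which the outcome was recorded. We then show how strong the treatments must be before any criterion based on trial data can succeed, however many trials are available. The thresholds are exact on both the difference and the relative risk scales.

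The proofs use a connection with information theory. The smallest number of mediator levels that explains a family of distributions is its *signaling dimension* [3]. From that literature we take a characterization and an extremal family of Doolittle and Chitambar [4], and the selection and counting arguments of Frenkel and Weiner [7] and Frenkel [6]. The new ingredients are the treatment of an arm whose outcome is missing and a sharp coupling inequality (Theorem 3).

Section 2 gives a motivating example, and Sections 3 and 4 set up the problem. Section 5 derives the optimal criteria and Section 6 the lower bounds. Section 7 gives numerical values, and Section 8 discusses limitations. Proofs are in the Appendix.

## 2 Motivating Example

The application in [20] concerns blood pressure control and ten-year survival. Its surrogate indicates whether systolic pressure exceeds 140 mm Hg at one visit. It is doubtful that this indicator itself carries the effect of a drug. A weaker assumption is that drugs move patients among a few unobserved vascular states, which affect both the reading and survival. We ask whether earlier outcome trials, together with readings under a new drug, can then show that the new drug is not harmful.

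## 3 Notation and Assumptions

Let $Y\in\{0,1\}$ be the outcome, with $1$ denoting success. The marker $S$ takes finitely many real values, larger values being better. The treatment $T$ takes values in $\{0,1,\dots,m,*\}$, where $0$ is the control, $1,\dots,m$ are earlier treatments, and $*$ is the new treatment. Write $(S_t,Y_t)$ for the potential values under $t$. All potential values are functions of an unobserved variable $U$, which is unrestricted.

**Assumption 1.** (Randomization) All arms sample the same population, and $T\perp U$.

**Assumption 2.** (Hidden strong surrogate) For a known $k\ge2$, there are potential mediator values $M_t\in\{1,\dots,k\}$ and pairs $(S(j),Y(j))$, $j=1,\dots,k$, such that
$$(S_t,Y_t)=\big(S(M_t),Y(M_t)\big)\quad\text{for every }t.$$

In the causal diagram, $T$ points to $M$, $M$ points to $S$ and $Y$, and $U$ points to $M$, $S$ and $Y$. No arrow from $S$ to $Y$ is needed. The strong surrogate model of [20] is the case $k=2$, $S(j)=j-1$.

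We call $0,\dots,m$ the *outcome arms*. For each of them we know the law $P_t$ of $(S_t,Y_t)$. For the new treatment we know only the law $Q$ of $S_*$. Let $Q_0$ be the law of $S_0$ and let $\mu=P(Y_0=1)$. The target is the average causal effect
$$\mathrm{ACE}=P(Y_*=1)-\mu .$$

A *$d$-coupling* of a family of laws is a random vector with those marginals whose coordinates take at most $d$ distinct values almost surely.

**Lemma 1.** A family of laws of $(S,Y)$, one for each arm, can arise under Assumptions 1 and 2 if and only if it has a $k$-coupling.

## 4 Surrogate Paradox

Call the data *favorable* if $E(S_*)>E(S_0)$ and $\operatorname{cov}(S_0,Y_0)>0$. Following [17], we say that the paradox occurs when the data are favorable but $\mathrm{ACE}<0$. Favorable data have $\mu>0$, which we assume throughout.

Let $L$ be the smallest ACE among the mechanisms that satisfy the assumptions and reproduce the data. A criterion is *optimal* in the sense of [20] if it holds exactly when none of these mechanisms has the paradox. For favorable data the optimal criterion is therefore $L\ge0$, and $L>0$ guarantees a strict benefit. If $L<0$, no valid criterion can hold. If $L=-\mu$, the data allow every treated patient to fail.

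The worst case arises whenever the outcome arms can be explained with one level to spare.

**Lemma 2.** If the data are $\{P_0,\dots,P_m,Q\}$ and $P_0,\dots,P_m$ have a $(k-1)$-coupling, then $L=-\mu$. In particular, $L=-\mu$ when there are fewer than $k$ outcome arms.

## 5 Excluding the Surrogate Paradox

### 5.1 Using the effect of the mediator

We begin with the data used in [20], except that the known effect now belongs to the hidden mediator.

**Theorem 1.** Under Assumptions 1 and 2 with $k=2$, suppose that the data are $\{P_0,Q,\gamma\}$, where $\gamma=E\{Y(2)-Y(1)\}\in[0,1]$. Let $\omega=\sum_s\min\{P_0(s,0),Q(s)\}$. Then
$$L=\max\{-\mu,\ \gamma-2\mu-\omega\},$$
and the optimal criterion is $\gamma\ge2\mu+\omega$.

A marker with no effect on the outcome can thus exclude the paradox. With these data, however, no marker and no value of $\gamma$ suffice when $\mu>1/2$.

### 5.2 Using earlier trials

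The effect of an unobserved variable is hard to learn. From now on the data are $\{P_0,\dots,P_m,Q\}$ alone. By Lemma 2, the first informative case has exactly $k$ outcome arms. For a binary mediator this is one earlier two-arm trial.

Write $z_+=\max(z,0)$. For a pair $o=(s,y)$, let
$$u_o=\sum_{t=0}^{k-1}P_t(o),\qquad v_o=\max_{0\le t<k}P_t(o),\qquad \psi_o(x)=\min\Big\{u_o-v_o+x,\ \frac{u_o+x}{2},\ u_o\Big\}.$$
Define
$$D=1-\sum_s\big\{\psi_{s,1}(0)+\psi_{s,0}(Q(s))\big\},\qquad C=\sum_s\min\big\{(2v_{s,1}-u_{s,1})_+,\ (Q(s)-u_{s,0})_+\big\}.$$

**Theorem 2.** Under Assumptions 1 and 2, with exactly $k$ outcome arms,
$$L=\max\{0,\ D,\ 2D-C\}-\mu .$$
The optimal criterion is $\max\{D,\,2D-C\}\ge\mu$.

The sharp upper bound on the ACE follows by exchanging the two outcome labels.

### 5.3 Some illustrative examples

Both examples have $k=2$ and a binary marker.

**Example 1: (a perfect marker)** Suppose $S=Y$ in both arms of an earlier trial whose ACE was $\delta>0$. Let $\alpha=Q(1)-\mu$ be the effect of the new treatment on the marker. Theorem 2 gives $L=\max\{-\mu,\ \delta+\alpha-1\}$. Even with perfect association, the two effects must sum to at least one.

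**Example 2: (the mediated case)** Suppose the control always gives $S=0$, and the earlier treatment always gives $S=1$ and has ACE $\gamma>0$. Then
$$D=C=(\mu-Q(1))_++(\mu+\gamma-Q(0))_+ ,$$
so $L>0$ exactly when $\gamma>Q(0)$. This is the criterion of [20] for such a control arm, obtained without assuming that $S$ is the mediator.

## 6 Extensions to Any Number of Trials

### 6.1 Difference scale

Let $\|\cdot\|$ denote total variation distance. Thus $\|P_t-P_0\|$ is the largest ACE of treatment $t$ on an event defined by $(S,Y)$. Put
$$\Delta=\sum_{t=1}^m\|P_t-P_0\|,\qquad \Delta^+=\Delta+\|Q-Q_0\| .$$
The lower bounds on this scale rest on the following inequality.

**Theorem 3.** Let $d\ge1$ be an integer and let $R_0,\dots,R_n$ be laws on a finite set. They have a $d$-coupling if
$$\sum_{t=1}^n\|R_t-R_0\|\le\frac{d(d-1)}{d+1}.$$

The bound depends on neither the number of laws nor the size of the set.

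**Theorem 4.** Under Assumptions 1 and 2, with data $\{P_0,\dots,P_m,Q\}$ and any $m$:

(a) If $\Delta\le(k-1)(k-2)/k$, then $L=-\mu$.

(b) If $\Delta^+<k(k-1)/(k+1)$, then $L<0$.

(c) Neither constant can be increased. For each of $\Delta$ and $\Delta^+$, there are favorable data with $L>0$ in which that quantity is arbitrarily close to its constant.

Part (a) says that weak earlier trials are useless whatever the new treatment does to the marker. Part (b) is the analogue of the threshold in [20]: for a binary mediator, the observed effects must sum to at least $2/3$. The examples in (c) use $k$ outcome arms and at most $k+3$ marker values. So further arms cannot lower either threshold.

### 6.2 Causal relative risk

Many weak trials can have a large total effect, and Theorem 4 then says nothing. The relative risk scale gives a limit that no accumulation of trials overcomes.

Let $\Lambda\in[1,\infty]$ be the smallest number such that
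$$P_0(o)/\Lambda\le P_t(o)\le\Lambda P_0(o)\quad\text{for all }o\text{ and }t=1,\dots,m,$$
with $\Lambda=\infty$ if no finite number works. Define $\Lambda^+$ in the same way, requiring also the corresponding inequalities between $Q$ and $Q_0$. Let $\lambda_k$ and $\rho_k$ be the unique roots in $[1,\infty)$ of
$$\lambda^{k-1}=(\lambda+1)^{k-2},\qquad \rho^{k-1}(\rho^2+2\rho-1)=(\rho+1)^k .$$

**Theorem 5.** Under Assumptions 1 and 2, with data $\{P_0,\dots,P_m,Q\}$ and any $m$:

(a) If $\Lambda\le\lambda_k$, then $L=-\mu$.

(b) If $\Lambda^+<\rho_k$, then $L<0$.

(c) Neither constant can be increased. For each of $\Lambda$ and $\Lambda^+$, there are favorable data with $L>0$ in which that quantity is arbitrarily close to its constant.

In the examples for (c), the numbers of arms and marker values grow as the constant is approached. For a mediator with three levels, $\lambda_3$ is the golden ratio.

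## 7 Numerical Illustration

Table 1 lists the thresholds for small $k$.

**Table 1.** Thresholds below which the paradox cannot be excluded.

| $k$ | $\Delta$ | $\Delta^+$ | $\Lambda$ | $\Lambda^+$ |
|---|---|---|---|---|
| 2 | 0 | 2/3 | 1 | 1.481 |
| 3 | 2/3 | 3/2 | 1.618 | 1.958 |
| 4 | 3/2 | 12/5 | 2.148 | 2.414 |

The bounds reported in [20] for the blood pressure example correspond to $\mu=0.835$. When the reading is a strong surrogate, the criterion of [20] requires $\gamma>0.688$. When it is only a proxy for a binary mediator, Theorem 1 shows that no $\gamma$ suffices.

Suppose instead that earlier trials are used, and, hypothetically, that each treatment moves the observed distribution by at most $0.1$. Theorem 4(b) then requires at least 6 earlier treatments for $k=2$ and at least 14 for $k=3$. For $k\ge4$ a binary marker can never succeed, because $(S,Y)$ has only four values and every coupling is a $k$-coupling.

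## 8 Discussion

Optimal criteria do extend to markers off the causal pathway, but they can succeed only after large treatment effects have been seen. The criteria depend on the bound $k$, which the data can refute but cannot confirm. The lower bounds are more robust, since their counterexamples remain available in every larger model. They also persist if raising the mediator is assumed to harm no patient, as the proof of Lemma 1 shows.

Our constants are optimal over all finite markers and all control success rates. For a binary marker, or for a prescribed $\mu$, the best constants may be larger. We have not found a closed form for $L$ with more than $k$ outcome arms. We have also treated the observed distributions as known, so sampling error remains to be studied.

## Appendix

### A1 Proofs of Lemmas 1 and 2

Under Assumption 2, the pairs $(S_t,Y_t)$ form a $k$-coupling. Conversely, take a $k$-coupling as $U$. List its distinct values, with repetitions if needed, as $(S(j),Y(j))$, $j=1,\dots,k$. Let $M_t$ be a position of the $t$-th coordinate in this list. This proves Lemma 1. Listing failures first makes $Y(j)$ nondecreasing in $j$.

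For Lemma 2, append to a $(k-1)$-coupling a pair whose marker has law $Q$ and whose outcome is $0$. The result is a $k$-coupling. ∎

### A2 Proof of Theorem 1

We have $P\{Y(1)\ne Y(2)\}\ge\gamma$. If $Y(1)\ne Y(2)$, $Y_0=0$ and $S_*\ne S_0$, then the mediator has changed, so $Y_*=1$. Hence
$$P(Y_*=1)\ge\gamma-P(Y_0=1)-P(Y_0=0,\ S_*=S_0)\ge\gamma-\mu-\omega .$$

For sharpness, let $g=(\gamma-\mu-\omega)_+$. Couple $P_0$ and $Q$ so that $P(Y_0=0,\ S_*=S_0)=\omega$. The event $\{Y_0=0,\ S_*\ne S_0\}$ has probability $1-\mu-\omega\ge g$. Set $Y_*=1$ on a part of it with probability $g$, and $Y_*=0$ elsewhere.

Give each patient the two pairs $(S_0,Y_0)$ and $(S_*,Y_*)$. These coincide only when both equal $(S_0,0)$. In that case let both arms use this pair, and let the unused level have the pair $(S_0,1)$. The two levels now have different outcomes with probability $\mu+\omega+g\ge\gamma$. On that event, label the successful level $2$ with a probability chosen to make $E\{Y(2)-Y(1)\}=\gamma$. ∎

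### A3 Proof of Theorem 2

The following lemma is a form of Theorem 1(ii) of Doolittle and Chitambar [4]. We include a short proof.

**Lemma 3.** Laws $R_0,\dots,R_k$ on a finite set have a $k$-coupling if and only if
$$\sum_o\min\Big\{\frac12\sum_tR_t(o),\ \sum_tR_t(o)-\max_tR_t(o)\Big\}\ge1. \tag{1}$$

*Proof.* Fix $o$. Consider nonnegative weights $\pi_{ij}(o)$ on unordered pairs $i\ne j$, subject to $\sum_j\pi_{ij}(o)\le R_i(o)$ for each $i$. Their total is at most the summand in (1), since every pair has two indices and at least one differs from a fixed maximizing index.

This bound is attained. If one $R_i(o)$ exceeds half the sum, pair all the other mass with it. Otherwise lay arcs of lengths $R_i(o)$ around a circle and pair antipodal points. Thus (1) holds exactly when such weights exist with total one over all $i,j,o$.

In a $k$-coupling, two coordinates always agree. Choosing such a pair and recording its value gives the weights. Conversely, given the weights, draw $(\{i,j\},o)$ from them and set coordinates $i$ and $j$ equal to $o$. Draw each other coordinate $l$ from the normalization of $R_l-\sum_j\pi_{lj}$. The mass of this measure is the probability that $l$ is outside the pair, so the marginals are correct. ∎

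Let $x_s=P(S_*=s,\ Y_*=1)\in[0,Q(s)]$. By Lemmas 1 and 3, the vector $x$ is feasible exactly when
$$F(x)=\sum_s\big\{\psi_{s,1}(x_s)+\psi_{s,0}(Q(s)-x_s)\big\}\ge1 .$$
Note that $F(0)=1-D$.

The function $\psi_o$ has slope $1$ up to $(2v_o-u_o)_+$, then slope $1/2$ up to $u_o$, and then slope $0$. So each summand of $F$ is concave in $x_s$, and its only possible positive slopes are $1$ and $1/2$. The slope is $1$ on an initial interval whose length is the $s$-th term of $C$.

With $z=\sum_sx_s$, it follows that $F(x)-F(0)\le\min\{z,\ (z+C)/2\}$. Feasibility therefore requires $z\ge\max\{0,D,2D-C\}$.

If $D\le0$, then $x=0$ is feasible. Otherwise increase the $x_s$ through the pieces of slope $1$, and then through those of slope $1/2$. This path ends at the maximum of $F$, which is at least $1$ because the data come from the model. It reaches $F=1$ at $z=D$ if $D\le C$, and at $z=C+2(D-C)$ otherwise. ∎

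### A4 Proof of Theorem 3

Let $\tau=d(d-1)/(d+1)$. For a vector $z=(z_0,\dots,z_n)$, let $N(z)$ count the $t$ with $z_t\ne z_0$. Draw $Z_0$ from $R_0$ and couple each $Z_t\sim R_t$ maximally with it. Then $E\,N(Z)\le\tau$.

*Reduction to two vectors.* The laws of $Z$ with $E\,N(Z)\le\tau$ form a simplex cut by one half-space. Each vertex of this polytope has at most two support points. (The same kind of splitting underlies the alias method [18].) A mixture of $d$-couplings is a $d$-coupling of the mixed marginals. So it suffices to treat a law with mass $w>0$ at a vector $h$ and mass $1-w$ at a vector $\ell$, where
$$N(\ell)\le N(h),\qquad wN(h)+(1-w)N(\ell)\le\tau. \tag{2}$$

If $N(h)\le d-1$, this law is already a $d$-coupling. Assume $N(h)\ge d$. Then $0<w\le\tau/d=(d-1)/(d+1)$, so $d\ge2$ and $\tau<d-1$. Consequently
$$d-1-w\ge\tau,\qquad N(\ell)\le d-2. \tag{3}$$

*A new coupling.* Let $A=\{t:h_t\ne h_0,\ \ell_t=\ell_0\}$, and let $i$ count the $t$ with $h_t\ne h_0$ and $\ell_t\ne\ell_0$. Then $i\le N(\ell)$ and $|A|=N(h)-i\ge d-i$.

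Toss a coin that shows heads with probability $w$. Choose $J\subseteq A$ uniformly, with size $d-2-i$ on heads and size $d-1-N(\ell)$ on tails. Both sizes lie between $0$ and $|A|$. By (2) and (3),
$$E|J|=d-1-w-wi-(1-w)N(\ell)\ \ge\ wN(h)-wi=w|A| .$$
Replace $J$ by the empty set with a suitable independent probability, so that $E|J|=w|A|$. By symmetry, $P(t\in J)=w$ for each $t\in A$.

For $t\notin A$, set $Z'_t=h_t$ on heads and $Z'_t=\ell_t$ on tails. For $t\in A$, set $Z'_t=h_t$ if $t\in J$ and $Z'_t=\ell_t=\ell_0$ otherwise. Every coordinate takes its value from $h$ with probability $w$, so the marginals are unchanged.

*Counting values.* On heads, the possible values are $h_0$, $\ell_0$, at most $i$ further values outside $A$, and at most $d-2-i$ values from $J$. On tails, there are at most $1+N(\ell)$ values from $\ell$ and at most $d-1-N(\ell)$ from $J$. In both cases there are at most $d$. ∎

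### A5 Proof of Theorem 4

**(a)** Apply Theorem 3 with $d=k-1$, and then Lemma 2.

**(b)** Define
$$R(s,y)=\min\{Q(s),Q_0(s)\}\,P_0(y\mid s)+\{Q(s)-Q_0(s)\}_+\,1\{y=0\},$$
where the first term is zero if $Q_0(s)=0$. This law has marker marginal $Q$ and success probability at most $\mu$. Also $\|R-P_0\|=\|Q-Q_0\|$.

Turn each success into a failure with probability $\varepsilon>0$. The success probability falls below $\mu$, and the distance from $P_0$ grows by at most $\varepsilon$. For small $\varepsilon$, Theorem 3 gives a $k$-coupling of the resulting law with $P_0,\dots,P_m$. Hence $L<0$.

**(c)** We adapt the partial erasure channel of [4]. Let $0<g\le1$ and $w=(k-2+g)/k$. Choose $\beta<g$ with $g/k\le\beta\le1-w$. For $t=0,\dots,k-1$, set
$$P_t(0,0)=1-w-\beta,\qquad P_t(t+1,0)=w,\qquad P_t(k+1,1)=\beta .$$
Let $Q(k+1)=g$ and $Q(k+2)=1-g$. These data are favorable, with $\mu=\beta$.

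They also satisfy the assumptions. Give the new arm mass $g$ at $(k+1,1)$ and mass $1-g$ at $(k+2,0)$. Since $g\le k\beta$, the sum in (1) equals
$$\frac{k(1-w-\beta)}2+\frac{k\beta+g}2=1 .$$

In Theorem 2 we have $D=1-k(1-w)/2=g/2$ and $C=0$. Thus $L=g-\beta>0$. Moreover $\Delta=(k-1)w$ and $\|Q-Q_0\|=1-\beta$.

Taking $\beta=g/k$ and $g\downarrow0$ gives $\Delta\to(k-1)(k-2)/k$. Taking $\beta=1-w=(2-g)/k$ and $g\downarrow2/(k+1)$ gives $\Delta^+=kw\to k(k-1)/(k+1)$. ∎

### A6 Proof of Theorem 5

We use the following finite case of Strassen's theorem [16], as in [6, 7]. Let $H$ be a random nonempty subset of a finite set. If a law $R$ satisfies $R(A)\ge P(H\subseteq A)$ for every $A$, then an element of $H$ can be selected at random so as to have law $R$.

For $\sigma\in[0,1]$, put $\phi_\sigma(u)=\sigma u^{k-1}+(1-\sigma)u^k$. Under the substitutions $x=\lambda/(\lambda+1)$ and $x=\rho/(\rho+1)$, the equations for $\lambda_k$ and $\rho_k$ become
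$$\phi_1(x)=1-x\qquad\text{and}\qquad\phi_{2x-1}(x)=1-x. \tag{4}$$
After division by $1-x$, the left sides are $x^{k-1}/(1-x)$ and $x^k/(1-x)+(2x-1)x^{k-1}$. Both increase strictly on $[1/2,1)$ and tend to infinity. At $x=1/2$ they equal $2^{2-k}$ and $2^{1-k}$. So the roots exist and are unique, and $\rho_k>1$.

**Lemma 4.** Let $H$ be the set of values in $K$ independent draws from $P_0$, where $K=k-1$ with probability $\sigma$ and $K=k$ otherwise. Let $b\ge1$ and $x=b/(b+1)$. If $\phi_\sigma(x)\le1-x$, then every law $R$ with $P_0/b\le R\le bP_0$ can be selected from $H$.

*Proof.* Let $u=P_0(A)$. Then $P(H\subseteq A)=\phi_\sigma(u)$ and $R(A)\ge\max\{u/b,\ 1-b(1-u)\}$. The last expression is the broken line through $(0,0)$, $(x,1-x)$ and $(1,1)$. The convex function $\phi_\sigma$ is at most this line at those three points, and hence on all of $[0,1]$. ∎

**(a)** Apply Lemma 4 with $\sigma=1$ and $b=\Lambda$. Selecting every $P_t$ from the same $H$ gives a $(k-1)$-coupling, so Lemma 2 applies. This step is a variant of Theorem 3.1 of [6].

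**(b)** Let $b=\Lambda^+<\rho_k$ and $x=b/(b+1)$. Then $\phi_{2x-1}(x)<1-x$, so some $\sigma\in(2x-1,1)$ has $\phi_\sigma(x)\le1-x$. Select $P_0,\dots,P_m$ from the corresponding $H$.

Put $\eta=\|Q-Q_0\|$. A set of $Q_0$-probability $u$ gains at most $\min\{(b-1)u,\ (1-1/b)(1-u)\}$ under $Q$. Hence
$$\eta\le\frac{b-1}{b+1}=2x-1<\sigma .$$
The law
$$R(s,y)=\frac{\min\{Q(s),Q_0(s)\}\,P_0(y\mid s)}{1-\eta}$$
lies between $P_0/b$ and $bP_0$, because $1/(1-\eta)\le(b+1)/2\le b$. Since $\phi_0(x)\le\phi_\sigma(x)$, Lemma 4 lets the new arm select a pair with law $R$ from $H$, conditionally on $K=k$.

When $K=k-1$, give the new arm outcome $0$ and a marker with law $\{Q-(1-\sigma)R^S\}/\sigma$, where $R^S$ is the marker marginal of $R$. This measure is nonnegative because $\sigma>\eta$. We obtain a $k$-coupling in which $S_*$ has law $Q$ and
$$P(Y_*=1)\le\frac{1-\sigma}{1-\eta}\,\mu<\mu .$$

**(c)** Both examples use the counting over subsets of [6, 7]. Let $k\le r<n$, $x=r/n$ and $[n]=\{1,\dots,n\}$. There is one earlier treatment for each $r$-element set $A\subset[n]$. Put $p_j=\binom rj/\binom nj$. This is the probability that a $j$-element set lies in an $r$-element set when either is uniformly random. We have $p_0>p_1>\dots>p_k>0$. If $n\to\infty$ and $x\to x_0$, then $p_j\to x_0^j$.

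*The constant $\lambda_k$.* Let levels $1,\dots,k-1$ have outcome $0$ and markers forming a uniformly random $(k-1)$-element set $H\subset[n]$. Let level $k$ have marker $n+1$ and an independent outcome with mean $g\in(0,1)$. The arms act as follows.

- If $H\not\subseteq A$, treatment $A$ picks uniformly from $H\setminus A$.
- If $H\subseteq A$, it picks level $k$ when that level succeeds, and otherwise picks uniformly from $H$.
- The control acts as a uniformly random treatment $A$.
- The new treatment picks level $k$.

Write $p=p_{k-1}$. The data are favorable, with $\mu=gp$. By symmetry, the ratios $P_A/P_0$ on $A$, on $[n]\setminus A$ and at $n+1$ are
$$\frac{(1-g)p}{(1-gp)x},\qquad\frac{1-p}{(1-gp)(1-x)},\qquad1 .$$
Let $n\to\infty$, $x\to\lambda_k/(\lambda_k+1)$ and $g\to0$. By (4), the ratios tend to $1/\lambda_k$, $\lambda_k$ and $1$. So $\Lambda\to\lambda_k$.

Now take any mechanism with these data. Let $H'$ be the set of markers in $[n]$ that a patient shows under the earlier treatments. Since $S_*=n+1$, we have $|H'|\le k-1$. The event $S_A\in[n]\setminus A$ has probability $1-p$ and implies $H'\not\subseteq A$. Averaging over $A$ gives $E\,p_{|H'|}\le p_{k-1}$. Hence $|H'|=k-1$ almost surely.

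The patient's $k$ pairs are therefore those in $H'\times\{0\}$ together with $(n+1,Y_*)$. The pair $(n+1,0)$ never occurs under an earlier treatment. So $Y_*=0$ and $H'\subseteq A$ imply $S_A\in A$. Averaging over $A$ gives $pP(Y_*=0)\le(1-g)p$. Thus $L\ge g-gp>0$.

*The constant $\rho_k$.* Let $x_0=\rho_k/(\rho_k+1)$ and $\sigma=2x_0-1-\varepsilon$, where $0<\varepsilon<2x_0-1$. Let the patient's markers form a uniformly random set $H\subset[n]$, of size $k-1$ with probability $\sigma$ and size $k$ otherwise. Attach the outcome $1\{s>r\}$ to marker $s$. The arms act as follows.

- Treatment $A$ picks uniformly from $H\setminus A$ if this set is nonempty, and from $H$ otherwise.
- The control picks uniformly from $H$.
- The new treatment acts as treatment $\{1,\dots,r\}$.

Then $Q_0$ is uniform and $\mu=1-x$. Treatment $A$ spreads mass $a=\sigma p_{k-1}+(1-\sigma)p_k$ uniformly on $A$, and the rest uniformly on its complement.

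Take any mechanism with these data, and define $H'$ as before. Since $H'\subseteq A$ implies $S_A\in A$, averaging over $A$ gives
$$a\ge E\,p_{|H'|}\ge p_k+(p_{k-1}-p_k)\,P(|H'|<k).$$
So $P(|H'|<k)\le\sigma$. When $|H'|=k$, the new arm repeats a pair from an earlier arm, and therefore $Y_*=1\{S_*>r\}$. Hence $P(Y_*=1)\ge1-a-\sigma$, that is,
$$L\ge x-a-\sigma .$$

Let $n\to\infty$ with $x\to x_0$. Then $a\to\phi_\sigma(x_0)<1-x_0$ by (4), so $x-a-\sigma>\varepsilon$ for large $n$. In particular $L>0$ and $a<x$, so the data are favorable. Finally,
$$\Lambda^+=\max\Big\{\frac xa,\ \frac{1-a}{1-x}\Big\},$$
which tends to $x_0/(1-x_0)=\rho_k$ as $n\to\infty$ and then $\varepsilon\to0$. ∎

## References

1. A. Bibaut, N. Kallus, S. Ejdemyr and M. Zhao. Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657.
2. H. Chen, Z. Geng and J. Jia. Criteria for surrogate end points. *J. R. Stat. Soc. B* 69, 2007.
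3. M. Dall'Arno, S. Brandsen, A. Tosini, F. Buscemi and V. Vedral. No-hypersignaling principle. *Phys. Rev. Lett.* 119, 020401, 2017.
4. B. Doolittle and E. Chitambar. Certifying the classical simulation cost of a quantum channel. *Phys. Rev. Research* 3, 043073, 2021. arXiv:2102.12543.
5. C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics* 58, 2002.
6. P. E. Frenkel. Classical simulations of communication channels. arXiv:2101.10985.
7. P. E. Frenkel and M. Weiner. Classical information storage in an $n$-level quantum system. *Comm. Math. Phys.* 340, 2015.
8. E. Hsiao and L. Parast. A functional-class meta-analytic framework for quantifying surrogate resilience. arXiv:2604.21020.
9. Z. Jiang, P. Ding and Z. Geng. Principal causal effect identification and surrogate endpoint evaluation by multiple trials. arXiv:1507.05935.
10. M. M. Joffe and T. Greene. Related causal frameworks for surrogate outcomes. *Biometrics* 65, 2009.
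11. C. Ju and Z. Geng. Criteria for surrogate end points based on causal distributions. *J. R. Stat. Soc. B* 72, 2010.
12. S. L. Lauritzen. Discussion on causality. *Scand. J. Stat.* 31, 2004.
13. P. Luo, Z. Cai and Z. Geng. Criteria for multiple surrogates. *Statistica Sinica* 29, 2019.
14. R. L. Prentice. Surrogate endpoints in clinical trials: definition and operational criteria. *Stat. Med.* 8, 1989.
15. Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.
16. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
17. T. J. VanderWeele. Surrogate measures and consistent surrogates. *Biometrics* 69, 2013.
18. A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Trans. Math. Software* 3, 1977.
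19. Z. Wu, P. He and Z. Geng. Sufficient conditions for concluding surrogacy based on observed data. *Stat. Med.* 30, 2011.
20. Y. Yin, L. Liu, Z. Geng and P. Luo. Novel criteria to exclude the surrogate paradox and their optimalities. *Scand. J. Stat.* 47, 2020. We refer to the preprint arXiv:1607.05454.
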